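# Tumbling Is Necessary and Sufficient for Uniformly Bounded Errors in a Fused Attitude Observer with an Inexact Torque

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observer of Lefeber, Greiff and Robertsson fuses an angular momentum estimator with a complementary filter. We determine how its global robustness depends on the motion of the body. We say that the body tumbles if, on all time windows of some fixed length, the mean of its attitude matrix has norm at most $1-\theta^2$, with $\theta>0$. For every admissible tuning, the errors are bounded under small torque errors, uniformly in the initial time, if and only if the body tumbles. The worst-case time to recover from a momentum and bias error of size $X$ is then $O(\log X)$, and otherwise it is of order $X^2$. Tumbling also gives almost global input-to-state stability for disturbances below a multiple of $\theta$. A family of precessing motions shows that this order is sharp. In contrast, each of the two constituent observers can be made to diverge, from large initial errors, by arbitrarily small disturbances along every motion.

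## 1. Introduction

Attitude observers for aerial vehicles and spacecraft combine a rate gyro with measured directions, and they estimate the gyro bias as they run. They may be poorly initialized, and their models are never exact. It is therefore important to know what happens to large errors when small disturbances are present.

The standard design is the complementary filter of Mahony et al. (2008). For rotations about one axis it is a phase-locked loop with an integrator, whose pull-in time grows with the square of the frequency error (Viterbi, 1966). Stronger global properties have been obtained by changing the structure. One can project the bias estimate onto a known set (Grip et al., 2012), introduce jumps (Berkane et al., 2016), or let the estimate leave $\mathrm{SO}(3)$ (Martin and Sarras, 2016; Chang and Lee, 2018).

For the smooth constant-gain filter, input-to-state stability (ISS) fails even without bias (Berkane and Tayebi, 2016), and one asks for ISS from almost all initial conditions. This has been shown for attitude error dynamics that are autonomous when the input vanishes (Vasconcelos et al., 2011; Nyoba Tchonkeu et al., 2026). The general theorem of Angeli and Praly (2011) also concerns such systems, and it presupposes ultimately bounded solutions. A bias estimate makes the error dynamics time varying and the state space non-compact, so boundedness itself is in question.

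Lefeber et al. (2023) fuse the complementary filter with an estimator of the inertial angular momentum, and penalize the disagreement between the two. They motivate the fusion by noise attenuation and deduce robustness from uniform stability. That deduction is local and does not distinguish between motions. However, the coupling term compares an error that is fixed in the *inertial frame* with one that is fixed in the *body frame*. These can cancel each other for a long time only if some body axis keeps pointing the same way. This raises a question that appears not to have been asked: *along which motions is the fused observer globally robust, and by what margin?*

We answer this in terms of a tumbling level $\theta$ of the motion, with three conclusions.

1. Tumbling is necessary and sufficient for uniform boundedness under torque errors. The pull-in time is either $O(\log X)$ or of order $X^2$, with nothing in between.
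2. Almost global ISS holds for torque errors, bias drift and suitably weighted direction errors up to order $\theta$. Small gyro noise and small momentum errors due to a wrong inertia are tolerated along every motion. The measure of initial errors that have not yet converged decays exponentially, uniformly in the motion.
3. The order $\theta$ cannot be improved. Along a precessing motion, a constant torque error of order $\theta$ holds an open set of solutions at errors of order $1/\theta$.

Separating a gyro bias by turning the sensor is a classical idea (see Collin et al., 2015), and tumbling is persistency of excitation of the coupling term in the sense of Morgan and Narendra (1977). The linear theory only provides a decay rate of order $\theta^2$. It does not give necessity either, since the undisturbed observer converges without excitation. Both the margin $\theta$ and the converse results come from the interaction of the coupling term with the nonlinear attitude loop.

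### 1.1 Outline

Sec. 2 collects notation and two lemmas, and Sec. 3 states the problem. Sec. 4 solves it in four steps: we (i) construct a strict Lyapunov function, (ii) derive upper bounds on the errors, (iii) derive lower bounds, and (iv) combine them. Sec. 5 treats three examples and Sec. 6 concludes. The almost global part of the argument is given in Appendix A.

## 2. Preliminaries

We write $S(a)b=a\times b$, with $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the induced matrix norm. The $i$th smallest eigenvalue of a symmetric matrix is $\lambda_i(\cdot)$. Distance on $\mathrm{SO}(3)$ is the rotation angle, and $\mathrm{SO}(3)\times\mathbb R^6$ carries the product metric and the product of Haar and Lebesgue measure. All signals are measurable and locally bounded, and differential inequalities hold almost everywhere.

A *motion* is a solution $R:[0,\infty)\to\mathrm{SO}(3)$ of $\dot R=RS(\omega)$ with $\omega$ locally Lipschitz. No bound on $\omega$ is assumed.

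**Definition 1.** For $T>0$, let

$$
\langle R\rangle_{t,T}=\frac1T\int_t^{t+T}R(s)\,ds,\qquad
\theta_T=\inf_{t\ge0}\big(1-\|\langle R\rangle_{t,T}\|\big)^{1/2}\in[0,1]. \tag{1}
$$

The motion *tumbles* if $\theta_T>0$ for some $T$.

Tumbling means that no body axis $u$ stays near a fixed inertial direction $w$ throughout a window, because

$$
1-\|\langle R\rangle_{t,T}\|=\min_{|u|=|w|=1}\frac1{2T}\int_t^{t+T}|R(s)u-w|^2\,ds. \tag{2}
$$

**Assumption 1.** The *design data* are an inertia $J=J^\top>0$, gains $k_R,k_\ell,k_b,k_\alpha>0$, a number $\alpha\in(0,1)$, and directions $v_i\in\mathbb R^3$ with weights $k_i>0$, $i=1,\dots,n$. The matrix $M=\sum_ik_iv_iv_i^\top$ has three distinct positive eigenvalues.

This assumption is in force throughout. The letters $c$ and $K$ denote small and large positive constants, which may change between occurrences. Unless stated otherwise, **they depend only on the design data and on $T$**.

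**Lemma 1.** For $\tilde R\in\mathrm{SO}(3)$, let $\phi=\operatorname{tr}M(I-\tilde R)$ and $r=\sum_ik_iS(\tilde R^\top v_i)v_i$.

1. If $\dot{\tilde R}=\tilde RS(\xi)$, then $\dot\phi=r^\top\xi$. The zeros of $r$ are $D_0=I$ and the half-turns $D_1,D_2,D_3$ about the eigenvectors of $M$.
2. The Hessian of $\phi$ is nonsingular at each $D_j$. It is positive definite at $D_0$ and has a negative eigenvalue at $D_1,D_2,D_3$. Up to constant factors, $|r|$ equals $\min_j\operatorname{dist}(\tilde R,D_j)$ and $\phi$ equals $\operatorname{dist}(\tilde R,I)^2$.
3. There is a smooth $g:\mathrm{SO}(3)\to\mathbb R^3$, with derivative $\dot g=G(\tilde R)\xi$, such that $|g|\le K|r|$ and $\|G-I\|\le K|r|$.

*Proof.* The formula for $\dot\phi$ follows by differentiation. The zeros of $r$ are determined in Mahony et al. (2008, Th. 5.1). Since $MD_j$ is symmetric,

$$
\phi(D_je^{S(e)})=\phi(D_j)+\tfrac12e^\top\big(\operatorname{tr}(MD_j)I-MD_j\big)e+O(|e|^3).
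$$

The eigenvalues of this Hessian have the form $\pm\lambda_i(M)\pm\lambda_{i'}(M)$ with $i\ne i'$, so they are nonzero. Both signs are positive at $D_0$, and both are negative along the axis of a half-turn. The two comparisons follow by compactness. Finally, set $g(D_je^{S(e)})=e$ near each $D_j$ and extend it with a cutoff function. Then $g$ and $G-I$ are smooth and vanish at every $D_j$. ∎

The next lemma is a version of the strictification technique of Mazenc (2003).

**Lemma 2.** Let $C(t)$ be a matrix with $\|C(t)\|\le K$, and define

$$
\Gamma_T(t)=\frac1T\int_t^{t+T}C^\top C\,ds,\qquad
P(t)=\int_t^{t+T}\Big(1-\frac{s-t}T\Big)C^\top C\,ds. \tag{3}
$$

Then $0\le P\le T\Gamma_T$, and every locally Lipschitz $\xi(t)$ satisfies

$$
\frac d{dt}\,\xi^\top P\xi\ge\tfrac12\xi^\top\Gamma_T\xi-|C\xi|^2-K|\dot\xi|^2. \tag{4}
$$

*Proof.* The bounds on $P$ are immediate. Moreover, $\dot P=\Gamma_T-C^\top C$ and $2|\xi^\top P\dot\xi|\le\frac1{2T}\xi^\top P\xi+2T\dot\xi^\top P\dot\xi$. ∎

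## 3. Problem formulation

Let $\ell$ be the angular momentum in the inertial frame. We consider the disturbed dynamics and outputs

$$
\begin{aligned}
\dot R&=RS(\omega),&\ell&=R(J\omega+h),&\dot\ell&=R(\tau+d),\\
y_0&=\omega+b+n_0,&y_i&=R^\top v_i+n_i,&i&=1,\dots,n.
\end{aligned} \tag{5}
$$

Here $\tau$ is the torque supplied to the observer and $d$ is the *torque error*. When $d$ is varied, the motion is kept fixed and $\tau$ changes. The term $h$ is unmodeled momentum. For instance, $h=(J'-J)\omega$ if the true inertia is $J'$. The bias $b$ may drift, and $n_0,\dots,n_n$ are measurement errors. The disturbances are functions of time, with sizes

$$
\begin{aligned}
\varepsilon_y&=\sup_t\sum_{i\ge1}|n_i|,\\
\varepsilon&=\sup_t\Big(|d|+|\dot b|+(1+|\ell|+|\tau|)\sum_{i\ge1}|n_i|\Big),\\
\nu&=\varepsilon+\sup_t\big(|n_0|+|h|\big).
\end{aligned} \tag{6}
$$

We assume that these are finite. Note that $\varepsilon_y\le\varepsilon\le\nu$.

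The observer of Lefeber et al. (2023) is

$$
\begin{aligned}
\dot{\hat b}&=k_b\tilde r-\alpha k_bk_\alpha J\tilde\delta,\\
\dot{\hat R}&=\hat RS\big(\alpha J^{-1}\tilde\delta+y_0-\hat b-k_R\tilde r\big),\\
\dot{\hat\ell}&=\bar R\big(\tau-k_\ell J^{-1}\tilde r-(1-\alpha)k_\ell k_\alpha\tilde\delta\big),
\end{aligned} \tag{7}
$$

with rate estimate $\hat\omega=J^{-1}\hat R^\top\hat\ell$, where

$$
\tilde r=\sum_ik_iS(\hat R^\top v_i)y_i,\qquad
\tilde\delta=\bar R^\top\hat\ell-J(y_0-\hat b),\qquad
\bar R=M^{-1}\sum_ik_iv_iy_i^\top.
$$

Its errors are $\tilde R=\hat RR^\top$, $\tilde\ell=\hat\ell-\ell$ and $\tilde b=\hat b-b$. The following result is quoted for comparison and is not used in the proofs.

**Theorem 1** (Lefeber et al., 2023, Prop. 3). *If $\nu=0$, then $(\tilde R,\tilde\ell,\tilde b)=(I,0,0)$ is uniformly almost globally asymptotically stable and uniformly locally exponentially stable.*

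We use the state $z=(\tilde R,x)$ and a multiple of the Lyapunov function of that paper:

$$
x=\begin{bmatrix}x_1\\x_2\end{bmatrix}
=\begin{bmatrix}\sqrt{\alpha/k_\ell}\;\tilde\ell\\ \sqrt{(1-\alpha)/k_b}\;\tilde b\end{bmatrix},\qquad
V=\phi(\tilde R)+\tfrac12|x|^2. \tag{8}
$$

Bounds on $V$ carry over to the rate estimate, since $|\hat\omega-\omega|\le K\big((1+|\ell|)\sqrt V+|h|\big)$.

**Definition 2.** Fix a motion.

- The errors are *uniformly bounded under torque errors of size $\varepsilon$* if, for every $X$, there is a bound on $|x(t)|$ valid for all $t\ge t_0\ge0$, all initial errors with $|x(t_0)|\le X$, and all $d$ with $|d|\le\varepsilon$. The other disturbances are zero.
- The *pull-in time* $T_p(X)$ is the supremum of the time needed to reach $|x|\le1$, over all $t_0\ge0$ and all undisturbed solutions with $|x(t_0)|\le X$.

**Problem 1.** Characterize the motions along which the errors of (7) are uniformly bounded under small torque errors. Determine how the pull-in time and the tolerated disturbances depend on the motion.

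## 4. Main results

Two mechanisms remove a large error. The attitude innovation is bounded, so it dissipates $V$ at a rate of order one. The coupling term dissipates $V$ at a rate of at least order $\theta^2|x|^2$, where $\theta=\theta_T$. A torque error supplies at most order $\varepsilon|x|$. Since $1+\theta^2|x|^2\ge2\theta|x|$, the two mechanisms together should tolerate $\varepsilon$ of order $\theta$. The first two steps below prove this, and the third shows that the balance can be attained.

### 4.1 Step 1: A strict Lyapunov function

Let $\Delta=\bar R-R$, so that $\|\Delta\|\le K\sum_{i\ge1}|n_i|$. Put

$$
\eta_0=\Delta^\top\ell+h-Jn_0,\qquad r_y=\sum_ik_iS(\tilde R^\top v_i)Rn_i.
$$

Then $\tilde r=R^\top(r+r_y)$ and $\tilde\delta=\bar R^\top\tilde\ell+J\tilde b+\eta_0$. Substitution in (5) and (7) gives

$$
\dot{\tilde R}=\tilde RS(Bx-k_Rr+p),\qquad
\dot x=-B^\top r-C^\top(Cx+\eta)+q. \tag{9}
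$$

With $\kappa=\sqrt{\alpha(1-\alpha)k_\alpha}$, the matrices $B(t),C(t)\in\mathbb R^{3\times6}$ are defined by

$$
Bx=R\big(\alpha J^{-1}\bar R^\top\tilde\ell-(1-\alpha)\tilde b\big),\qquad
Cx=\kappa\big(\bar R^\top\tilde\ell+J\tilde b\big), \tag{10}
$$

and the perturbations are

$$
\eta=\kappa\eta_0,\qquad
p=R(\alpha J^{-1}\eta_0+n_0)-k_Rr_y,\qquad
q=\begin{bmatrix}\sqrt{\alpha/k_\ell}\,(\Delta\tau-Rd)\\-\sqrt{(1-\alpha)/k_b}\;\dot b\end{bmatrix}-B^\top r_y.
$$

Suppose that $\varepsilon_y\le c$. Then $B$ and $C$ are bounded, and solutions exist for all $t\ge t_0$. The perturbations do not depend on $x$, and

$$
|p|+|\eta|\le K\nu,\qquad |q|+\|\partial_{\tilde R}p\|+\|\partial_{\tilde R}q\|\le K\varepsilon. \tag{11}
$$

From (10) we obtain

$$
\tilde b=J^{-1}\big(Cx/\kappa-\bar R^\top\tilde\ell\big),\qquad
Bx=RJ^{-1}\big(\bar R^\top\tilde\ell-(1-\alpha)Cx/\kappa\big).
$$

Since $RJ^{-1}R^\top\ge cI$ and $\Delta$ is small, it follows that

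$$
|x|\le K(|x_1|+|Cx|),\qquad x_1^\top Bx\ge c|x|^2-K|Cx|^2. \tag{12}
$$

Let $\Gamma_T$ and $P$ be given by (3). If $\Delta=0$, then

$$
x^\top\Gamma_T(t)x=\kappa^2\big(|\tilde\ell|^2+|J\tilde b|^2+2\tilde\ell^\top\langle R\rangle_{t,T}J\tilde b\big)\ge c\theta_T^2|x|^2. \tag{13}
$$

A nonzero $\Delta$ changes $C$ by at most $K\varepsilon_y$. Hence $\Gamma_T\ge c\theta_T^2I$ still holds when $\varepsilon_y\le c\theta_T$.

The undisturbed equilibria are $z_j=(D_j,0)$. We write $\rho=\min_j\operatorname{dist}(z,z_j)$.

**Proposition 1.** *Consider any motion, let $\theta=\theta_T\ge0$, and suppose that $\varepsilon_y\le c\theta$. There is a function $U(t,z)$ with*

$$
\tfrac12V\le U\le2V,\qquad |U-\phi(D_j)|\le K\operatorname{dist}(z,z_j)^2, \tag{14}
$$

*whose derivative along (9) satisfies*

$$
\dot U\le-c\big(\min\{1,\rho^2\}+\theta^2|x|^2\big)+K\big(\nu^2+\varepsilon|x|\big). \tag{15}
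$$

*Proof.* We add a normalized cross term to $V$, as is done for mechanical systems by Koditschek (1988). Let

$$
N=1+V,\qquad \psi=x_1^\top g(\tilde R),\qquad W=V-\sigma\psi/N,\qquad \mathcal D=k_R|r|^2+|Cx|^2.
$$

First set $p=\eta=q=0$ in (9). Then $\dot V=-\mathcal D$. By (12), Lemma 1 and Young's inequality,

$$
\begin{aligned}
\dot\psi&=x_1^\top Bx+x_1^\top(G-I)Bx-k_Rx_1^\top Gr+g^\top\dot x_1\\
&\ge c|x|^2-K|Cx|^2-K|r|\big(|x|^2+|x|+|r|+|Cx|\big)\\
&\ge c|x|^2-KN\mathcal D.
\end{aligned}
$$

As $\psi/N^2$ is bounded, this gives $\frac d{dt}(\psi/N)\ge c|x|^2/N-K\mathcal D$. For a small fixed $\sigma>0$, therefore,

$$
\dot W\le-c\big(\mathcal D+|x|^2/N\big)\qquad\text{when }p=\eta=q=0. \tag{16}
$$

Now restore the perturbations. The gradients of $W$ are

$$
\nabla_{\tilde R}W=\Big(1+\frac{\sigma\psi}{N^2}\Big)r-\frac\sigma NG^\top x_1,\qquad
\nabla_xW=\Big(1+\frac{\sigma\psi}{N^2}\Big)x-\frac\sigma N\begin{bmatrix}g\\0\end{bmatrix}.
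$$

By (11), the additional terms in $\dot W$ satisfy

$$
p^\top\nabla_{\tilde R}W-\eta^\top C\nabla_xW+q^\top\nabla_xW
\le K\nu\big(|r|+|Cx|+|x|/N\big)+K\varepsilon|x|.
$$

Hence $\dot W\le-c(\mathcal D+|x|^2/N)+K(\nu^2+\varepsilon|x|)$.

Finally, let $U=W-\sigma_1x^\top Px$. Since $|\dot x|^2\le K(\mathcal D+\nu^2)$, Lemma 2 gives, for a small fixed $\sigma_1>0$,

$$
\dot U\le-c\big(\mathcal D+|x|^2/N+\theta^2|x|^2\big)+K\big(\nu^2+\varepsilon|x|\big).
$$

Lemma 1 shows that $|r|^2+|x|^2/N\ge c\min\{1,\rho^2\}$, which yields (15). The bounds (14) hold for small $\sigma$ and $\sigma_1$, because $|\psi|\le K|r||x|$, $|r|^2\le K\phi$ and $\|P\|\le K$. ∎

**Remark 1.** The function $W$ does not depend on time, and $R(t)$ is never differentiated in this proof. This is why no bounds on $\omega$ or $\dot\omega$ appear. Such bounds do enter the estimates in the appendix of Lefeber et al. (2023).

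### 4.2 Step 2: Upper bounds

Define

$$
L_\theta(X)=\int_0^{X^2}\frac{dy}{1+\theta^2y}
=\begin{cases}\theta^{-2}\log(1+\theta^2X^2),&\theta>0,\\X^2,&\theta=0.\end{cases}
$$

**Proposition 2.** *Consider any motion, and let $\theta=\theta_T\ge0$.*

*(i) The pull-in time satisfies $T_p(X)\le KL_\theta(X)$ for $X\ge1$.*

*(ii) If $\theta>0$ and $\varepsilon_y\le c\theta$, then for any $\varepsilon$ and $\nu$ every solution satisfies*

$$
|x(t)|\le Ke^{-c\theta^2(t-t_0)}|x(t_0)|+K\big(1+\nu/\theta+\varepsilon/\theta^2\big).
$$

*(iii) If $\varepsilon\le c\theta$ and $\nu\le c$, then every solution satisfies $\limsup_{t\to\infty}|x(t)|\le K\nu$. Moreover, fix the disturbances, $t_0\ge0$ and $s\ge0$. Then*

$$
\sqrt{V(t)}\le K\big(e^{-c(t-t_0-s)}+\nu\big)\qquad\text{for all }t\ge t_0+s \tag{17}
$$

*holds for all initial errors with $|x(t_0)|\le X$, outside a set of measure at most $K_Xe^{-cs}$. Here $K_X$ depends only on $X$, $T$ and the design data. In particular, $\limsup_{t\to\infty}\sqrt{V(t)}\le K\nu$ for almost every initial error.*

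*Proof.* (i) While $|x|\ge1$, (14) and (15) give $\dot U\le-c(1+\theta^2U)$. Also $U(t_0)\le KX^2$. The time to reach $|x|\le1$ is thus at most

$$
K\int_0^{KX^2}\frac{dy}{1+\theta^2y}\le KL_\theta(X).
$$

(ii) Young's inequality and $U\le K(1+|x|^2)$ turn (15) into

$$
\dot U\le-c\theta^2U+K\big(\theta^2+\nu^2+\varepsilon^2/\theta^2\big).
$$

Integration gives the claim.

(iii) Let $\varepsilon\le c_0\theta$. For $|x|\ge1$ we have $\varepsilon|x|\le\frac{c_0}2(1+\theta^2|x|^2)$ and $\min\{1,\rho^2\}=1$. For $|x|\le1$ we use Young's inequality, together with $|x|^2\le\min\{1,\rho^2\}$ and $\varepsilon\le\nu$. If $c_0$ is small, both cases give

$$
\dot U\le-c\min\{1,\rho^2\}+K\nu^2. \tag{18}
$$

Appendix A derives the assertions of (iii) from (14), (16) and (18). ∎

**Remark 2.** Part (iii) includes the case $\theta=\varepsilon=0$. Small $n_0$ and $h$ are thus tolerated along every motion, with the same constants. Tumbling is used only for the disturbances collected in $\varepsilon$.

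### 4.3 Step 3: Lower bounds

In this step the only disturbance is a torque error with $|d|\le1$. Thus $\bar R=R$, $p=\eta=0$ and $q=(-\sqrt{\alpha/k_\ell}\,Rd,\,0)$.

It is not enough to find a direction that $C$ does not damp, since the term $B^\top r$ can turn $x$ out of that direction. We therefore work with a subspace that contains all weakly damped directions. Let $\Pi$ be an orthogonal projector in $\mathbb R^6$, and write $x_\parallel=\Pi x$, $x_\perp=x-\Pi x$ and $\bar\phi=\max\phi$.

**Lemma 3.** Let $\Pi$ have rank $j\in\{1,\dots,5\}$ and let $\mu>0$. Suppose that, for all $t$ in an interval,

$$
\lambda_{j+1}(\Gamma_T(t))\ge4\mu,\qquad\|\Pi\Gamma_T(t)\Pi\|\le\mu.
$$

Then there is a continuous function $Y(t,z)$ such that, on this interval,

$$
\tfrac12|x_\parallel|^2-\tfrac32|x_\perp|^2-\bar\phi\le Y\le\tfrac12|x_\parallel|^2, \tag{19}
$$

$$
\dot Y\ge q^\top x_\parallel+c|x_\perp|^2-K\big(1+|Cx_\parallel|^2\big). \tag{20}
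$$

The constants may depend on $\mu$, but not on $\Pi$ or the interval.

*Proof.* Let $\xi$ be a unit vector with $\Pi\xi=0$. By the Courant–Fischer theorem, the span of $\xi$ and the range of $\Pi$ contains a unit vector $\xi'$ with $|\Gamma_T^{1/2}\xi'|\ge2\sqrt\mu$. Since $|\Gamma_T^{1/2}\Pi\xi'|\le\sqrt\mu$, the triangle inequality gives $|\Gamma_T^{1/2}\xi|\ge\sqrt\mu$. Lemma 2 applied to $x_\perp$ therefore yields

$$
\frac d{dt}\,x_\perp^\top Px_\perp\ge\tfrac\mu2|x_\perp|^2-K\big(1+|Cx|^2+|Cx_\parallel|^2\big).
$$

From (9) we also have

$$
\begin{aligned}
\frac d{dt}\,\tfrac12|x_\perp|^2&=x_\perp^\top(q-B^\top r)-(Cx-Cx_\parallel)^\top Cx\\
&\le K|x_\perp|-\tfrac12|Cx|^2+\tfrac12|Cx_\parallel|^2.
\end{aligned}
$$

Let $Z=\frac12|x_\perp|^2-\sigma_2x_\perp^\top Px_\perp$. For a small fixed $\sigma_2>0$, we get $\frac14|x_\perp|^2\le Z\le\frac12|x_\perp|^2$ and

$$
\dot Z\le-\tfrac14|Cx|^2-c|x_\perp|^2+K\big(1+|Cx_\parallel|^2\big).
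$$

Now take $Y=V-\bar\phi-4Z$, which satisfies (19). Since $\dot V=-k_R|r|^2-|Cx|^2+q^\top x$, the terms in $|Cx|^2$ cancel in the lower bound for $\dot Y$. Absorbing $q^\top x_\perp$ by Young's inequality gives (20). ∎

To increase $Y$ we use the torque error

$$
d=-\varepsilon\,\frac{R^\top(x_\parallel)_1}{\max\{1,|x_\parallel|\}}, \tag{21}
$$

where $(x_\parallel)_1$ is the first block of $x_\parallel$. Evaluated along the resulting solution, (21) is a function of time with $|d|\le\varepsilon$. If $\|C(t)\Pi\|\le c$ for at least one $t$, then (12) gives $|\xi|\le K|\xi_1|$ for all $\xi$ in the range of $\Pi$. In that case,

$$
q^\top x_\parallel\ge c\varepsilon|x_\parallel|\qquad\text{whenever }|x_\parallel|\ge1. \tag{22}
$$

**Proposition 3.** *Suppose that the motion does not tumble. Then $\liminf_{X\to\infty}T_p(X)/X^2>0$, and there is no $\varepsilon>0$ for which the errors are uniformly bounded under torque errors of size $\varepsilon$.*

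*Proof.* In (13), choose $\tilde\ell$ and $-J\tilde b$ as leading left and right singular vectors of $\langle R\rangle_{t,T}$. This shows that $\inf_t\lambda_1(\Gamma_T(t))=0$ for every $T$.

Let $j$ be the largest index such that $\inf_t\lambda_j(\Gamma_T(t))=0$ for every $T$. The trace of $\Gamma_T$ is a positive constant, so $j\le5$. By maximality there are $T$ and $\mu>0$ with $\lambda_{j+1}(\Gamma_T(t))\ge4\mu$ for all $t$. We fix them, and let the constants in this proof depend on them.

Let $X\ge2$, $L>0$ and $\iota>0$. Choose $t_0$ such that

$$
\lambda_j(\Gamma_{L+T}(t_0))\le\frac{\iota}{6(L+T)},
$$

and let $\Pi$ project onto the first $j$ eigenvectors of this matrix. Then

$$
\int_{t_0}^{t_0+L+T}\|C\Pi\|^2\,dt\le(L+T)\operatorname{tr}\big(\Pi\Gamma_{L+T}(t_0)\Pi\big)\le\iota.
$$

For small $\iota$, Lemma 3 applies on $[t_0,t_0+L]$, and (21) satisfies (22).

Start with $x_\perp(t_0)=0$ and $|x(t_0)|=X$. By (9), $\frac d{dt}|x|\le K$, so $|x|\le X+KL$ on this interval. We may therefore take $\iota$ so small, depending on $X$ and $L$, that the term $K|Cx_\parallel|^2$ in (20) has integral at most one. For $t\in[t_0,t_0+L]$ we then have

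$$
\tfrac12|x_\parallel(t)|^2\ge\tfrac12X^2-\bar\phi-1+\int_{t_0}^t\big(q^\top x_\parallel-K\big)\,ds, \tag{23}
$$

with $K$ independent of $X$ and $L$.

With $d=0$ and $L=X^2$, (23) gives $T_p(X)\ge cX^2$ for all large $X$.

Next, let $0<\varepsilon\le1$ and apply (21). Choose $X$ so large that $\frac12X^2-\bar\phi-1>\frac18X^2$, and that the integrand in (23) is at least one whenever $|x_\parallel|\ge X/2$. This is possible by (22), and the choice does not depend on $L$. By (23), $|x_\parallel|$ cannot fall to $X/2$, and so $|x(t_0+L)|^2\ge2L$. Since $L$ is arbitrary, the errors are not uniformly bounded. ∎

For two common kinds of motion, the same lemma gives bounds in terms of the amplitude $a$ of a small wobble.

**Proposition 4.** *Let $0\le a\le c$, and suppose that one of the following conditions holds for all $t$.*

- *(Spin) There are fixed unit vectors $u,w$ with $|R(t)u-w|\le a$, and the second largest singular value of $\langle R\rangle_{t,T}$ is at most $\frac12$.*
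- *(Hover) There is a fixed $R_0\in\mathrm{SO}(3)$ with $\|R(t)-R_0\|\le a$.*

*Then $T_p(X)\ge cL_a(X)$ for $X\ge K$. If $0<\varepsilon\le1$ and $\varepsilon\ge Ka$, then for every $t_0$ there are a torque error with $|d|\le\varepsilon$ and a solution with*

$$
|x(t)|\ge c\,\varepsilon\min\{t-t_0,\ a^{-2}\}\qquad\text{for all }t\ge t_0, \tag{24}
$$

*where $a^{-2}=\infty$ if $a=0$. In the spin case, the constant torque error $d=-\varepsilon u$ gives (24) for a nonempty open set of initial errors.*

*Proof.* In the coordinates $(\tilde\ell,J\tilde b)$, the quadratic form (13) has eigenvalues $\kappa^2(1\pm s_i)$, where $s_1,s_2,s_3$ are the singular values of $\langle R\rangle_{t,T}$. By the Courant–Fischer theorem, the ordered eigenvalues of $\Gamma_T$ agree with these up to constant factors. Thus $\lambda_4(\Gamma_T)\ge c$ always, and $\lambda_2(\Gamma_T)\ge c$ in the spin case.

In the spin case, let $\Pi$ project onto the unit vector $\xi_0$ for which $(\tilde\ell,J\tilde b)$ is a positive multiple of $(w,-u)$. In the hover case, let it project onto the three-dimensional subspace $R_0^\top\tilde\ell+J\tilde b=0$. In both cases $\|C\Pi\|\le Ka$, so Lemma 3 applies on $[0,\infty)$ with a constant $\mu$. By (19), $|x_\parallel|^2\le2Y+3|x_\perp|^2+2\bar\phi$. For small $a$, (20) therefore gives

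$$
\dot Y\ge q^\top x_\parallel-K(1+a^2Y)\qquad\text{whenever }Y\ge0. \tag{25}
$$

Take $d=0$, $x_\perp(t_0)=0$ and $|x(t_0)|=X\ge K$. Then $Y(t_0)\ge X^2/4$, and $Y$ must fall to $\frac12$ before $|x|\le1$. Hence

$$
T_p(X)\ge c\int_{1/2}^{X^2/4}\frac{dy}{1+a^2y}\ge c\big(\tfrac14L_a(X)-\tfrac12\big).
$$

As $L_a(X)\ge\log(1+X^2)$, the first claim follows.

In the hover case, apply (21), so that (22) holds. In the spin case, $d=-\varepsilon u$ gives $q^\top\xi_0\ge c\varepsilon$, because $w^\top Ru\ge\frac12$. Then (22) holds as long as $\xi_0^\top x>0$, and by (19) this sign cannot change while $Y>0$. In both cases,

$$
\dot Y\ge c\varepsilon\sqrt Y-K(1+a^2Y)\qquad\text{while }Y\ge1.
$$

Consequently there is a constant $K_0\ge1$ such that

$$
\frac d{dt}\sqrt Y\ge c\varepsilon\qquad\text{whenever}\qquad\frac{K_0}\varepsilon\le\sqrt Y\le\frac\varepsilon{K_0a^2}.
$$

This interval has nonempty interior if $\varepsilon\ge2K_0a$. Since $|x|\ge\sqrt Y$, (24) holds whenever $Y(t_0)>(K_0/\varepsilon)^2$ and, in the spin case, $\xi_0^\top x(t_0)>0$. These conditions define an open set, which is nonempty by (19). ∎

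**Remark 3.** A steady spin about a fixed axis satisfies the spin condition with $a=0$ and $T$ equal to its period. An arbitrarily small constant torque error along that axis then makes an open set of solutions diverge. This is consistent with the local robustness noted by Lefeber et al. (2023), since the open set begins at errors of order $1/\varepsilon$. That order is optimal: for small torque errors, (15) gives $\dot U<0$ on $1\le|x|\le c/\varepsilon$.

### 4.4 Step 4: Final result

We can now solve Problem 1.

**Proposition 5.** *Consider the observer (7) under Assumption 1. For any motion, the following statements are equivalent.*

*(a) The motion tumbles.*

*(b) The errors are uniformly bounded under torque errors of some positive size.*

*(c) The errors are uniformly bounded under torque errors of every size.*

*(d) $T_p(X)=O(\log X)$ as $X\to\infty$.*

*(e) $\liminf_{X\to\infty}T_p(X)/X^2=0$.*

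*If they hold and $\theta_T>0$, then the almost global ISS estimate of Proposition 2(iii) holds for all disturbances with $\nu\le c\theta_T$. If they fail, then $T_p(X)/X^2$ lies between two positive constants for large $X$, the lower one depending on the motion.*

*Proof.* Parts (ii) and (i) of Proposition 2 show that (a) implies (c) and (d). Clearly (c) implies (b), and (d) implies (e). By Proposition 3, each of (b) and (e) implies (a). The remaining assertions follow from Proposition 2(iii), from Proposition 2(i) with $\theta=0$, and from Proposition 3. ∎

**Remark 4.** Condition (a) involves neither the gains nor the inertia nor the reference directions. No admissible retuning can therefore restore (b) along a motion that does not tumble.

## 5. Examples

We give three analytical examples. The first identifies the free motions that tumble, the second shows that the orders in Proposition 2 are attained, and the third isolates the effect of the fusion.

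### 5.1 Torque-free motion

Suppose that $\omega$ has period $T$ and is not confined to a line through the origin. Then $R(t+T)R(t)^\top$ is constant, so $\|\langle R\rangle_{t,T}\|$ is continuous and periodic in $t$. By (2), it equals one only if $Ru$ is constant over a period for some unit vector $u$, that is, if $\omega\times u\equiv0$. Hence the motion tumbles.

If instead $\omega(t)\times u\to0$ for some unit vector $u$, then $\frac d{dt}Ru\to0$, and (2) shows that the motion does not tumble.

A solution of the torque-free Euler equations is constant, or lies on a separatrix and converges, or is periodic and nonconstant. In the last case it is not confined to a line, which meets the energy ellipsoid in at most two points. Thus a free body satisfies (a)–(e) exactly when it is not at rest, in a permanent rotation, or on a separatrix.

### 5.2 Precession with a small nutation angle

Let $e_1,e_2,e_3$ be the standard basis, take $0<\beta\le c$ and $T=1$, and consider

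$$
R(t)=e^{2\pi tS(e_3)}\,e^{\beta S(e_1)}\,e^{4\pi tS(e_3)}.
$$

The frequencies in this product are $2\pi(m_1+2m_2)$ with $m_1,m_2\in\{-1,0,1\}$. They vanish only for $m_1=m_2=0$. Hence

$$
\langle R\rangle_{t,1}=\cos\beta\;e_3e_3^\top,\qquad
\theta_1^2=1-\cos\beta,\qquad
|R(t)e_3-e_3|=\sqrt2\,\theta_1.
$$

Propositions 2 and 4 both apply, with $\theta$ and $a$ of order $\beta$. For $X\ge K$ they give

$$
c\,\beta^{-2}\log(1+\beta^2X^2)\le T_p(X)\le K\beta^{-2}\log(1+\beta^2X^2).
$$

Let $E(\varepsilon)$ be the supremum of $\limsup_{t\to\infty}|x(t)|$ over all initial errors and all torque errors with $|d|\le\varepsilon$. The same propositions give the following bounds.

| Torque error | Worst asymptotic error |
|---|---|
| $\varepsilon\le c\beta$ | $E(\varepsilon)\le K\varepsilon$ |
| $K\beta\le\varepsilon\le1$ | $c\,\varepsilon/\beta^2\le E(\varepsilon)\le K\varepsilon/\beta^2$ |

As the torque error grows by a constant factor, from $c\beta$ to $K\beta$, the worst asymptotic error rises from at most order $\beta$ to order $1/\beta$. The robustness margin is therefore of the order of the nutation angle. In particular, the condition $\varepsilon\le c\theta$ in Proposition 2(iii) is sharp up to its constant.

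### 5.3 The two constituent observers

For $\alpha=1$, the states $(\hat R,\hat\ell)$ of (7) form the momentum estimator. For $\alpha=0$, the states $(\hat R,\hat b)$ form the complementary filter. Their errors obey (9) with $C=0$ and with $x=x_1$ or $x=x_2$, respectively. Without disturbances, $\dot V=-k_R|r|^2\ge-K$. The pull-in time of each is thus at least quadratic along every motion.

For the momentum estimator, take $d=-\varepsilon R^\top x/\max\{1,|x|\}$. Then $\dot V\ge c\varepsilon|x|-K$ for $|x|\ge1$.

For the complementary filter, $B=-\sqrt{k_b}\,R$. Take the direction errors

$$
n_i=R^\top S(\xi)\tilde R^\top v_i,\qquad \xi=-\varepsilon Bx/\max\{1,|Bx|\},
$$

which satisfy $|n_i|\le\varepsilon|v_i|$. Then $r_y=\big(\operatorname{tr}(M)I-\tilde R^\top M\tilde R\big)\xi$, and this matrix is uniformly positive definite. For $\varepsilon\le1$ and $|Bx|\ge1$, it follows that

$$
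\dot V=-k_Rr^\top(r+r_y)-r_y^\top Bx\ge c\varepsilon|x|-K.
$$

In both cases, a solution with $|x(t_0)|\ge K/\varepsilon$ diverges, whatever the motion. The fused observer, by Proposition 2(ii), stays bounded under small disturbances of both kinds along every tumbling motion with bounded momentum and torque.

## 6. Conclusions

Fusing the momentum estimator with the complementary filter produces a global robustness that neither has alone, and it does so exactly when the body tumbles. The guaranteed margin is linear in the tumbling level, although the guaranteed decay rate of large errors is quadratic in it. The precessing motions of Sec. 5.2 show that both orders are attained.

The constants have not been optimized, and we do not claim that $\theta_T$ determines the margin of every individual motion. Feedback control, where the motion itself depends on the estimation errors, is not treated here.

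## References

Angeli, D. and Praly, L. (2011). Stability robustness in the presence of exponentially unstable isolated equilibria. *IEEE Trans. Automatic Control*, 56(7).

Berkane, S., Abdessameud, A., and Tayebi, A. (2016). On the design of globally exponentially stable hybrid attitude and gyro-bias observers. arXiv:1605.05640.

Berkane, S. and Tayebi, A. (2016). On the design of attitude observers on the special orthogonal group SO(3). arXiv:1606.06208.

Chang, D.E. and Lee, T. (2018). A global, continuous, and exponentially convergent observer for gyro bias and attitude of a rigid body. arXiv:1805.04863.

Collin, J., Kirkko-Jaakkola, M., and Takala, J. (2015). Effect of carouseling on angular rate sensor error processes. *IEEE Trans. Instrumentation and Measurement*, 64(1).

Grip, H.F., Fossen, T.I., Johansen, T.A., and Saberi, A. (2012). Attitude estimation using biased gyro and vector measurements with time-varying reference vectors. *IEEE Trans. Automatic Control*, 57(5).

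Koditschek, D.E. (1988). Strict global Lyapunov functions for mechanical systems. *Proc. American Control Conference*.

Lefeber, E., Greiff, M., and Robertsson, A. (2023). A robust observer with gyroscopic bias correction for rotational dynamics. arXiv:2304.02763.

Lewowicz, J. (1980). Lyapunov functions and topological stability. *J. Differential Equations*, 38.

Mahony, R., Hamel, T., and Pflimlin, J.-M. (2008). Nonlinear complementary filters on the special orthogonal group. *IEEE Trans. Automatic Control*, 53(5).

Martin, P. and Sarras, I. (2016). A global observer for attitude and gyro biases from vector measurements. arXiv:1604.03714.

Mazenc, F. (2003). Strict Lyapunov functions for time-varying systems. *Automatica*, 39(2).

Morgan, A.P. and Narendra, K.S. (1977). On the uniform asymptotic stability of certain linear nonautonomous differential equations. *SIAM J. Control and Optimization*, 15(1).

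Nyoba Tchonkeu, M., Berkane, S., and Hamel, T. (2026). Attitude estimation using inertial and barometric measurements. arXiv:2607.13254.

Vasconcelos, J.F., Rantzer, A., Silvestre, C., and Oliveira, P. (2011). Combination of Lyapunov and density functions for stability of rotational motion. *IEEE Trans. Automatic Control*, 56(11).

Viterbi, A.J. (1966). *Principles of Coherent Communication*. McGraw-Hill.

## Appendix A. Completion of the proof of Proposition 2(iii)

Let $\mathcal B_j$ be the closed ball of radius $\rho_0$ about $z_j$. The constant $\rho_0\le1$ is chosen so small that the balls are disjoint and the arguments in A.2 and A.3 apply. The bound on $\nu$ is chosen afterwards. The separation into behavior near and away from the equilibria follows Angeli and Praly (2011), but no invariant manifolds are used.

### A.1 Visits away from the equilibria

We claim that there is a constant $K_1\ge1$ with the following property. If $K_1\nu<\rho_*\le1$ and $t_1\ge t_0$, then the set $\{t\ge t_1:\rho(t)\ge\rho_*\}$ contains at most

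$$
KU(t_1)/\rho_*^2 \tag{26}
$$

points at mutual distance at least one.

By (18), there is a constant $K_2$ such that, for small $\nu$, we have $\dot U\le-c\min\{1,\rho^2\}$ wherever $\rho\ge K_2\nu$. Where $\rho<K_2\nu$, (14) shows that $U$ lies in a union $\mathcal I$ of four open intervals of total length at most $K\nu^2$. Let $f(y)$ be the length of $[0,y]\setminus\mathcal I$. This function is nondecreasing, Lipschitz, and locally constant on $\mathcal I$. Hence $f(U)$ is nonincreasing along solutions, and $0\le f(U)\le U$.

On $\{\rho\le\rho_*\}$, the speed of (9) is at most $K(\rho_*+\nu)\le2K\rho_*$. So if $\rho(t)\ge\rho_*$, then $\rho\ge\rho_*/2$ on $[t,t+t_*]$ for a constant $t_*\in(0,1]$. For $K_1\ge2K_2$, the function $U$ decreases by at least $c\rho_*^2$ on this interval. Thus $f(U)$ decreases by at least $c\rho_*^2-K\nu^2$, which exceeds $c\rho_*^2/2$ when $K_1$ is large. Summing these decreases proves (26).

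In particular, the set in question is bounded. Every solution therefore satisfies $\limsup|x|\le\limsup\rho\le K_1\nu$.

### A.2 The stable equilibrium

By Lemma 1 and (14), there is a constant $U_0>0$ such that $U\le U_0$ implies $U\le K\min\{1,\rho^2\}$. On this set, (18) gives $\dot U\le-cU+K\nu^2$. The set is therefore forward invariant for small $\nu$, and it contains $\mathcal B_0$ for small $\rho_0$. Hence (17) holds for every solution that meets $\mathcal B_0$ no later than $t_0+s$.

### A.3 The unstable equilibria

Let $j\in\{1,2,3\}$. We show that, for a constant $\gamma>0$ and all $t_1,L\ge0$,

$$
\operatorname{meas}\{z(t_1):z(t)\in\mathcal B_j\text{ for all }t\in[t_1,t_1+L]\}\le Ke^{-\gamma L}. \tag{27}
$$

We apply an indefinite quadratic form to differences of solutions, in the manner of Lewowicz (1980).

Use coordinates $\zeta=(e,x)$ with $\tilde R=D_je^{S(e)}$, in which $\mathcal B_j$ is a Euclidean ball. Write (9) as $\dot\zeta=F_0(t,\zeta)+F_1(t,\zeta)$, where $F_0$ is obtained by setting $p=\eta=q=0$. Then $F_0(t,0)=0$, and the first two $\zeta$-derivatives of $F_0$ are bounded uniformly in $t$. By (11), $\|\partial_\zeta F_1\|\le K\nu$.

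Let $A(t)=\partial_\zeta F_0(t,0)$, and let $Q$ be the Hessian of $W$ at its critical point $\zeta=0$. The second-order terms of (16) give

$$
\zeta^\top QA(t)\zeta\le-c|\zeta|^2.
$$

The difference $\xi$ of two solutions in $\mathcal B_j$ satisfies $|\dot\xi-A(t)\xi|\le K(\rho_0+\nu)|\xi|$. For small $\rho_0$ and $\nu$, it follows that

$$
\frac d{dt}\big(-\xi^\top Q\xi\big)\ge c|\xi|^2\ge2\gamma\big(-\xi^\top Q\xi\big).
$$

Since $W(\tilde R,0)=\phi(\tilde R)$, Lemma 1 provides a fixed vector $\zeta_*$ with $\zeta_*^\top Q\zeta_*<0$. If $\xi(t_1)$ is parallel to $\zeta_*$, then $|\xi(t_1+L)|\ge ce^{\gamma L}|\xi(t_1)|$, while $|\xi(t_1+L)|\le2\rho_0$. The compact set in (27) thus meets every line parallel to $\zeta_*$ in a set of diameter at most $Ke^{-\gamma L}$. Haar measure has bounded density in these coordinates, so Fubini's theorem proves (27).

### A.4 The measure estimate

Left-invariant vector fields on $\mathrm{SO}(3)$ preserve Haar measure. The divergence of (9) therefore involves only $\operatorname{tr}C^\top C$ and the derivative of $-k_Rr+p$ with respect to $\tilde R$. Its modulus is at most a constant $\Lambda$. By Liouville's formula, taking the preimage of a set under the flow from $t_0$ to $t_0+s'$ multiplies its measure by at most $e^{\Lambda s'}$.

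For small $\nu$, (18) gives $\dot U\le-c$ when $|x|\ge1$. Hence every solution with $|x(t_0)|\le X$ satisfies $U\le K$ from time $t_0+s_X$ onward, where $s_X=K(1+X^2)\ge1$. Apply (26) with $\rho_*=\rho_0$. There is an integer $m$, independent of $X$, such that after this time the solution is outside the four balls at no more than $m$ instants at mutual distance at least one.

Choose $\lambda\ge2$ with $\gamma(\lambda-1)\ge\Lambda+1$, and put $s_i=s\lambda^{-2i-1}$ for $i=0,\dots,m$. Suppose that $s_m\ge s_X$. The $m+1$ intervals

$$
[t_0+s_i,\ t_0+\lambda s_i]
$$

lie in $[t_0+s_X,t_0+s]$ and are at mutual distance at least one. Each solution therefore remains in a single ball throughout one of them.

If that ball is $\mathcal B_0$, then (17) holds by A.2. By (27), the remaining initial errors have measure at most

$$
\sum_{i=0}^m3K\,e^{\Lambda s_i}e^{-\gamma(\lambda-1)s_i}\le K\exp\big(-s\lambda^{-2m-1}\big).
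$$

This is the required bound. The values of $s$ with $s_m<s_X$ are covered by enlarging $K_X$. Letting $s\to\infty$, and then $X\to\infty$ through the integers, gives the assertion for almost every initial error. ∎
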